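# A Multilevel Shift-Splitting Preconditioner for Sparse Matrices with Small Separators

Claude

*Autonomous unpublished manuscript*

**Abstract**

A multilevel preconditioner is built from randomized incomplete factorizations of the shift-splitting matrix $\alpha I+A$, and the trade-off between the shift and the total cost is determined up to the bounds proved below. The matrix $A$ is any nonsingular matrix of order $n$, with a known bound $\kappa$ on its condition number, such that every $m$-vertex subgraph of its graph has a separator of size $O(m^\sigma)$. For $1/2\le\sigma<2/3$, a linear system is solved with high probability in $n^{1+o(1)}\kappa^{\theta}$ bit operations, up to logarithms, with an explicit $\theta<1$. For all graphs that exclude a fixed minor, whatever their degrees, $\theta=1/2$ with classical and $\theta<0.28$ with fast matrix multiplication. For every $\sigma<1$, fast matrix multiplication reduces the cost of each of $k$ simultaneous right-hand sides to $n^{1+o(1)}(1+\kappa k^{-\gamma})$, up to logarithms, for some $\gamma>0$. On well-shaped three-dimensional meshes $\gamma=1/2$.

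*Mathematics subject classification:* 65F08, 65F10, 65F50, 68W20.

*Key words:* Non-Hermitian matrix, Shift splitting, Incomplete factorization, Graph separator, Complexity.

## 1. Introduction

Let $\|\cdot\|$ denote the Euclidean vector norm and the induced matrix norm. We study the sparse linear system

$$Ax=b,\qquad A\in\mathbb C^{n\times n},\qquad \|A\|\le1,\qquad \|A^{-1}\|\le\kappa, \tag{1}$$

where $\kappa\ge2$ is given. To *solve* (1) means to find $x$ with $\|x-x_*\|\le\varepsilon\|x_*\|$, where $x_*=A^{-1}b$ and $0<\varepsilon\le1/2$.

The graph $G$ of $A$ joins $i\ne j$ when $a_{ij}\ne0$ or $a_{ji}\ne0$. Fix $c\ge1$ and $1/2\le\sigma<1$. We call $G$ *$\sigma$-separable* if every subgraph with $m$ vertices can be split into components of at most $2m/3$ vertices by deleting at most $cm^\sigma$ vertices. Graphs excluding a fixed minor have $\sigma=1/2$ [2], and well-shaped three-dimensional meshes have $\sigma=2/3$ [25].

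Let $\omega\in(2,3]$ be the exponent of a bilinear matrix multiplication algorithm. The classical value is $3$, and $2.38$ is admissible [10]. The symbol $\widetilde O$ hides factors $n^{o(1)}\log^{O(1)}(\kappa/\varepsilon)$. Constants may depend on $c,\sigma,\omega$, and $n$ is assumed large.

Two general bounds are known for this class. Krylov subspace methods need $\widetilde O(n\kappa)$ operations, and the factor $\kappa$ is unavoidable when a general matrix is accessed only through matrix-vector products [11]. Nested dissection needs about $n^{\omega\sigma}$ operations [21, 3]. The recent bit complexity bound for arbitrary sparse systems [17] is quadratic in $n$. Faster solvers use additional structure, such as diagonal dominance [26] or the geometry of a truss [18].

Bai, Yin and Su [4] proposed to combine iteration and factorization for non-Hermitian positive definite matrices. They precondition $A$ by a multiple of $\alpha I+A$, and then replace this matrix by an incomplete factorization; see also [23, 5]. A larger shift makes the factorization easier but the iteration slower, and they left open how to balance the two effects. The same conflict arises for the shifted Helmholtz equation [15]. Etter [14] obtained closely related work counts for incomplete factorizations of shifted matrices on grids, with an accuracy analysis that rests on conjectures. These analyses use the geometry of the mesh or off-diagonal decay. A separable graph offers neither: a grid with one extra vertex joined to all others has diameter two.

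In this paper we prove a balance for all $\sigma$-separable graphs. Suppose that each edge is dropped with probability at most $p$, and that the diagonal is compensated. Then a shift of order $p$ makes the resulting matrix accurate in mean square, regardless of the correlations between the edges. A chain of shifts converts this into a fixed preconditioner. For $\sigma<2/3$ we obtain a randomized solver with

$$\widetilde O(n\kappa^\theta)\ \text{ bit operations},\qquad \theta=\frac{\omega\sigma-1}{1-(3-\omega)\sigma}<1. \tag{2}$$

This improves both general bounds by a power of $n$ whenever $n^\delta\le\kappa\le n^{1-(3-\omega)\sigma-\delta}$ for a fixed $\delta>0$. For example, if $\sigma=1/2$, $\kappa=\sqrt n$ and $\omega=3$, both of them equal $n^{3/2}$, whereas (2) gives $n^{5/4}$. For $\sigma\ge2/3$ we obtain a gain only when several right-hand sides are given together.

Several ingredients are borrowed. Diagonal compensation is due to Ajiz and Jennings [1]; here it acts like the absorbing interface condition of Després [12]. Chains of decreasing shifts occur in [20]. Deletion schemes that leave small treewidth go back to Baker [6], and were studied for separable graphs by Dvořák [13]. Our construction of such a scheme uses the flow-cut method of [19, 8].

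Section 2 analyzes the preconditioner. Section 3 constructs the dropping pattern and the factorizations. Section 4 proves the complexity bounds, and Section 5 draws conclusions.

## 2. The Multilevel Shift-splitting Preconditioner

In this section $\|A\|\le1$, and the Hermitian part $H=\frac12(A+A^*)$ is positive semidefinite. Put $M(\alpha)=\alpha I+A$; the factor $\frac12$ of [4] is immaterial here. The quantity

$$\|M(\alpha)x\|^2=\alpha^2\|x\|^2+2\alpha x^*Hx+\|Ax\|^2$$

increases with $\alpha$, and the shifted matrices commute. Hence

$$\|M(\alpha)^{-1}\|\le\frac1\alpha,\qquad \|M(\alpha)^{-1}M(\beta)\|\le1\qquad(0\le\beta\le\alpha,\ \alpha>0). \tag{3}$$

Orient the edges of $G$, and let $d$ be the largest outdegree. Write $\mathbf e_i$ for the unit vectors. For an edge $e$ directed from $i$ to $j$, define

$$E_e=a_{ij}\mathbf e_i\mathbf e_j^*+a_{ji}\mathbf e_j\mathbf e_i^*,\qquad D_e=\mathbf e_i\mathbf e_i^*+(|a_{ij}|^2+|a_{ji}|^2)\,\mathbf e_j\mathbf e_j^*.$$

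For a set $Y$ of edges, let $E_Y$ and $D_Y$ be the sums of these matrices over $Y$, and set

$$P_Y(\alpha)=\alpha I+A-E_Y+2D_Y. \tag{4}$$

The graph of $P_Y(\alpha)$ is $G-Y$. An exact factorization of $P_Y(\alpha)$ is thus a compensated incomplete factorization of $M(\alpha)$.

**Theorem 2.1.** (The dropping theorem). *For every $Y$ and $\alpha>0$, the Hermitian part of $P_Y(\alpha)$ is at least $\alpha I$. If $Y$ is random and contains each edge with probability at most $p$, then*

$$\mathbb E\,\big\|\big(I-P_Y(\alpha)^{-1}M(\alpha)\big)u\big\|^2\le\frac{9(d+2)\,p}{4\alpha}\,\|u\|^2\qquad\text{for all }u\in\mathbb C^n. \tag{5}$$

*Proof.* Write $|u|_Y=(u^*D_Yu)^{1/2}$. For one edge, with $\mu^2=|a_{ij}|^2+|a_{ji}|^2$, we have

$$|z^*E_eu|\le|z_i|\cdot\mu|u_j|+\mu|z_j|\cdot|u_i|\le(z^*D_ez)^{1/2}(u^*D_eu)^{1/2}.$$

Summation and the Cauchy–Schwarz inequality give $|z^*E_Yu|\le|z|_Y|u|_Y$. Therefore

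$$\Re\big(z^*P_Y(\alpha)z\big)\ge\alpha\|z\|^2+|z|_Y^2,$$

which proves the first assertion.

Now let $z=u-P_Y(\alpha)^{-1}M(\alpha)u$. Then $P_Y(\alpha)z=(2D_Y-E_Y)u$, so

$$\alpha\|z\|^2+|z|_Y^2\le3|z|_Y|u|_Y\le|z|_Y^2+\tfrac94|u|_Y^2 .$$

The rows and columns of $A$ have norm at most one, whence $\sum_eD_e\preceq(d+2)I$. Thus $\mathbb E|u|_Y^2\le(d+2)p\|u\|^2$, and (5) follows. $\square$

Using only the bound $\|P_Y(\alpha)^{-1}\|\le1/\alpha$ would require $p\ll\alpha^2$. The weaker requirement $p\ll\alpha$ in (5) has the right order. Indeed, let $A=\frac12(I-\Pi)$ with $\Pi$ the cyclic shift, let $1/p$ divide $n$, and drop every $(1/p)$-th edge with a random offset. Then $P_Y(\alpha)$ consists of bidiagonal blocks of order $1/p$, and $\|P_Y(\alpha)^{-1}\|\le2/p$. For a constant vector $u$ we get $\|P_Y(\alpha)^{-1}M(\alpha)u\|\le(2\alpha/p)\|u\|$.

Estimate (5) needs $u$ to be independent of $Y$, and refactorizing at every step would be too expensive. We therefore average a few factorizations and lower the shift gradually.

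If $Z$ approximates $B^{-1}$, let $Z^{[q]}v$ be the result of $q$ steps of $x\leftarrow x+Z(v-Bx)$ from $x=0$. Then

$$I-Z^{[q]}B=(I-ZB)^q. \tag{6}$$

Given $1/n\le\alpha\le1$, set

$$\rho=2^{\lceil\sqrt{\log_2n}\,\rceil},\qquad q=2+\log_2\rho,\qquad \nu=\lceil2^{13}\rho^2\ln n\rceil,\qquad p=\frac{\alpha}{144(d+2)\rho^2}. \tag{7}$$

Let $J$ be the least integer with $\rho^J\alpha\ge2$. Put $\alpha_j=\rho^{J-j}\alpha$ and $M_j=M(\alpha_j)$. Let $Y_1,\dots,Y_\nu$ be independent copies of a random set containing each edge with probability at most $p$. Define $Z_0=\alpha_0^{-1}I$ and, for $1\le j\le J$,

$$F_j=\frac1\nu\sum_{i=1}^\nu P_{Y_i}(\alpha_j)^{-1},\qquad Z_j=\big(I+(\alpha_{j-1}-\alpha_j)F_j\big)\,Z_{j-1}^{[q]}, \tag{8}$$

where $Z_{j-1}^{[q]}$ refers to $B=M_{j-1}$.

**Theorem 2.2.** (The multilevel theorem). *With probability at least $1-2Jn^{-3}$,*

$$\|I-Z_JM(\alpha)\|\le\tfrac12 .$$

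*One application of $Z_J$ consists of $n^{o(1)}$ vector operations, products with $A$, and solves with the $\nu J=n^{o(1)}$ matrices $P_{Y_i}(\alpha_j)$.*

*Proof.* Apply (5) with the shift $\alpha_j\ge\alpha$ and $u=M_j^{-1}v$. By Jensen's inequality, (3) and (7),

$$\|\mathbb EF_j-M_j^{-1}\|\le\frac1{8\rho\alpha_j}.$$

The matrix Hoeffding inequality [27] states that the average of $\nu$ independent centered $n\times n$ matrices of norm at most $L$ has norm at least $t$ with probability at most $2n\exp(-\nu t^2/(8L^2))$. Take $L=2/\alpha_j$ and $t=1/(8\rho\alpha_j)$. With the asserted probability we obtain

$$\|F_j-M_j^{-1}\|\le\frac1{4\rho\alpha_j}\qquad(1\le j\le J).$$

On this event put

$$R_j=M_j^{-1}M_{j-1}=I+(\rho-1)\alpha_jM_j^{-1},\qquad \widetilde R_j=I+(\rho-1)\alpha_jF_j .$$

Then $\|R_j-\widetilde R_j\|\le\frac14$. Moreover $\|\widetilde R_j\|\le\rho$ by Theorem 2.1, and $\|R_j^{-1}\|\le1$ by (3).

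Let $\Delta_j=I-Z_jM_j$. We have $\|\Delta_0\|=\|A\|/\alpha_0\le\frac12$, and (6) gives

$$\Delta_j=(R_j-\widetilde R_j)R_j^{-1}+\widetilde R_j\Delta_{j-1}^qR_j^{-1}.$$

By induction, $\|\Delta_j\|\le\frac14+\rho2^{-q}=\frac12$.

Finally, (8) uses $O(\nu q^J)$ of the listed operations. This number is $n^{o(1)}$, since $q,J=O(\sqrt{\log n})$. $\square$

## 3. The Dropping Pattern and the Factorizations

From now on $G$ is $\sigma$-separable. We use three standard facts.

**(S1)** Every $m$-vertex subgraph has treewidth $O(m^\sigma)$, by recursive separation.

**(S2)** Every $m$-vertex subgraph has $O(m)$ edges [21]. Repeated removal of a vertex of least degree therefore gives an orientation with $d=O(1)$.

**(S3)** Given a tree decomposition with bags of size at most $t$, nonnegative vertex weights and $\xi>0$, one can delete at most $t/\xi$ vertices so that each component carries at most the fraction $\xi$ of the total weight. One repeatedly removes a lowest bag whose subtree is too heavy. This takes time linear in the size of the decomposition.

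We also need three published results. They concern undirected graphs with $m\le n^{O(1)}$ vertices and edges, and with edge lengths between $n^{-O(1)}$ and $n^{O(1)}$.

**(T1)** [9] A deterministic data structure processes any sequence of edge deletions in total time $mn^{o(1)}$. It reports an $n^{o(1)}$-approximate distance in time $n^{o(1)}$. It reports an $n^{o(1)}$-approximately shortest walk in additional time proportional to the number of its edges.

Increases of lengths are simulated by replacing each edge with subdivided parallel copies whose lengths are powers of two, and deleting the copies that become too short. Thus, for some $1\le\Gamma=n^{o(1)}$, each query either certifies that the distance exceeds $1$, or returns a walk of length at most $\Gamma$.

**(T2)** [24] Give the vertices $x$ independent exponential variables $\delta_x$ of rate $\lambda$, and assign each vertex $z$ to the $x$ minimizing $\operatorname{dist}(x,z)-\delta_x$. The resulting partition splits a given ball of radius $t$ with probability $O(\lambda t)$.

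The partition is found by one shortest path computation. If there are $O(n)$ vertices and $\lambda=4\ln n$, then all $\delta_x\le\frac12$ with probability $1-O(1/n)$. In that case, vertices in the same part are within distance $1$. For radii $t\ge n^{-2}$, variables rounded to $O(\log n)$ bits suffice.

**(T3)** [7] A tree decomposition whose width is within a factor $O(\log^3n)$ of the treewidth can be found by a randomized algorithm in time $mn^{o(1)}$. Repetition makes the failure probability at most $n^{-5}$.

The first lemma says that short paths between random vertices must be congested.

**Lemma 3.1.** *There are constants $\eta>0$ and $c_1\ge2$ with the following property. Let $(s,t,Q)$ be a random triple in which $s,t$ are independent and uniform in a vertex set $W$, and $Q$ is either empty or an $s$–$t$ path of $G$ with at most $\lambda$ vertices, $\lambda\ge1$. Suppose that each vertex lies on $Q$ with probability at most $1/h$, where*

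$$h=\big\lceil c_1(\lambda^\sigma\log n)^{1/(1-\sigma)}\big\rceil. \tag{9}$$

*Then $Q$ is empty with probability at least $\eta$.*

*Proof.* There are absolute constants $\Delta,\zeta>0$ and a graph $X$ on $\{1,\dots,h\}$, of degree at most $\Delta$, in which every set $U$ with $|U|\le h/2$ has at least $\zeta|U|$ outgoing edges [16]. Put $\eta=\zeta/(4\Delta)$, and suppose that the conclusion fails.

Choose $s_1,\dots,s_h$ independently and uniformly in $W$. For each edge $ij$ of $X$, with $i<j$, draw $Q_{ij}$ independently from the law of $Q$ given $(s,t)=(s_i,s_j)$. Each $Q_{ij}$ has the law of $Q$, and the paths belonging to a matching of $X$ are independent.

A given vertex lies on at least $a$ paths of one matching with probability at most $(h/2)^ah^{-a}=2^{-a}$. The edges of $X$ split into at most $2\Delta$ matchings. Hence, with probability at least $3/4$, every vertex of $G$ lies on $O(\log n)$ paths. By Markov's inequality, with probability at least $1/2$ at most $\eta\Delta h=\zeta h/4$ paths are empty. Fix an outcome with both properties.

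The $s_i$ and the paths form a subgraph with $O(h\lambda)$ vertices. By (S1) and (S3), deleting a set $C$ of $O((h\lambda)^\sigma)$ vertices leaves components that each contain $s_i$ for at most $h/2$ indices $i$. Group the indices by component, placing each $i$ with $s_i\in C$ in a group of its own.

At least $\zeta h/2$ edges of $X$ join different groups, and each of their paths is empty or meets $C$. Consequently

$$\zeta h/4\le O\big((h\lambda)^\sigma\log n\big).$$

This contradicts (9) when $c_1$ is large. $\square$

**Theorem 3.2.** (The sampling theorem). *For $1/n\le p\le1$, one can sample in time $n^{1+o(1)}$ a set $Y$ that contains each edge with probability at most $p$. With probability at least $1-n^{-3}$, the treewidth of $G-Y$ is at most $n^{o(1)}p^{-\sigma/(1-\sigma)}$.*

*Proof.* Let $\ell=\lceil c_2p^{-1}\log^2n\rceil$, with a constant $c_2$ fixed below. Take $h$ from (9) with $\lambda=2\Gamma\ell$, and put

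$$N=h\lceil\log_2(2\Gamma n)\rceil=n^{o(1)}\ell^{\sigma/(1-\sigma)}.$$

We first describe how to split a connected subgraph $W$ with $m>N\ell$ vertices.

*Choosing lengths.* Start with $y(v)=1/n$ for all $v$, and give the edge $uv$ the length $y(u)+1/\ell+y(v)$. Perform $N$ rounds. In round $i$, draw two vertices of $W$ independently and uniformly, and query (T1). If the vertices coincide, or are certified to be at distance greater than $1$, let $Q_i$ be empty. Otherwise extract a path $Q_i$ from the reported walk, and double $y$ on its vertices.

Each reported walk has at most $\Gamma\ell$ edges. Before the doubling, the values of $y$ on $Q_i$ sum to at most $\Gamma$. Hence each vertex lies on at most $\log_2(2\Gamma n)$ of the paths, and at the end

$$\sum_vy(v)\le1+\Gamma N. \tag{10}$$

Since $N\ell<m$ and each length changes $O(\log n)$ times, the time is $mn^{o(1)}$.

The pair and the path of a uniformly chosen round satisfy the hypotheses of Lemma 3.1. Distances never decrease. Therefore the expected fraction of ordered pairs whose final distance exceeds $1$ is at least $\eta-1/m$.

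*Cutting.* Replace each edge $e=uv$ by a path $u,u_e,v_e,v$ with lengths $y(u),1/\ell,y(v)$, and apply (T2). Put $e$ in $Y_W$ if $u_e$ and $v_e$ lie in different parts. Put $v$ in $C_W$ if some $v_e$ lies in a different part from $v$. Then each component of $W-Y_W-C_W$ lies in one part. By (T2) and (10),

$$\Pr(e\in Y_W)=O(\ell^{-1}\log n),\qquad \mathbb E|C_W|\le\mu,$$

where $\mu=O(\Gamma N\log n)$ is a deterministic bound. If $|C_W|>4\mu/\eta$, replace both sets by empty sets. This happens with probability at most $\eta/4$.

A uniform pair of vertices now fails to lie in a common component with probability at least

$$\eta-1/m-\eta/4-O(1/n)\ge\eta/2 .$$

Thus the new components $W'$ satisfy

$$\mathbb E\sum_{W'}|W'|^2\le(1-\eta/2)m^2. \tag{11}$$

*Recursion.* Starting from $G$, perform $T=\lceil(10/\eta)\ln n\rceil$ stages. In each stage, split every current component with more than $N\ell$ vertices. Let $Y$ be the union of all the sets $Y_W$. The total time is $n^{1+o(1)}$. Also $\Pr(e\in Y)=O(\ell^{-1}\log^2n)\le p$ for large $c_2$.

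By (11), the expected sum of the squared sizes of the remaining large components is at most $n^2(1-\eta/2)^T\le n^{-3}$. So, with probability at least $1-n^{-3}$, there are none. Restoring $C_W$ raises the treewidth of $W-Y-C_W$ by at most $|C_W|$. By (S1), the treewidth of $G-Y$ is then at most

$$O\big((N\ell)^\sigma\big)+4T\mu/\eta=n^{o(1)}\ell^{\sigma/(1-\sigma)}.\qquad\square$$

We next apply generalized nested dissection [21], using both bounds on the separators. A *front* is the dense matrix involved in one block elimination step.

**Lemma 3.3.** *Let $P$ have order $n$ and Hermitian part at least $\alpha I$, $\alpha>0$. Let its graph be $\sigma$-separable, with treewidth at most $\tau$, where $\tau\ge1$. With probability at least $1-n^{-3}$, one finds in time $n^{1+o(1)}$ a block elimination tree of depth $O(\log n)$ whose fronts have orders $f_i$ satisfying*

$$f_i\le n^{o(1)}\tau,\qquad \sum_if_i^a\le n^{1+o(1)}\big(1+\tau^{a-1/\sigma}\big)\quad(1\le a\le3). \tag{12}$$

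*Every pivot block has an inverse of norm at most $1/\alpha$. Every Schur complement has norm at most $\|P\|+\|P\|^2/\alpha$.*

*Proof.* Fix $\xi\in(0,\frac18)$ with $(\frac12-\xi)^\sigma>\frac12+\xi$. A node of the tree is a pair $B\subseteq W$ of vertex sets such that all neighbors of $W\setminus B$ lie in $W$. At the root, $W$ contains all vertices and $B$ is empty. Write $t=|W|$.

By (S1), (S3) and (T3), we find $C\subseteq W$ with

$$|C|\le\phi(t):=g\min(t^\sigma,\tau),\qquad g=n^{o(1)},$$

such that each component of $W\setminus C$ contains at most the fraction $\xi^2$ of $W$ and of $B$. Assign these components independently and uniformly to two sides $U_1,U_2$. By Chebyshev's inequality, with probability at least $\frac12$ each side contains at most the fraction $\frac12+\xi$ of both sets. We make $O(\log n)$ attempts to achieve this. The children are

$$W_j=U_j\cup C,\qquad B_j=(B\cap U_j)\cup C\qquad(j=1,2).$$

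We stop when $t\le t_0=(g\log n)^{1/(1-\sigma)}=n^{o(1)}$.

At an internal node $|C|\le t/\log n$. Hence

$$(\tfrac12-\xi)t\le|W_j|\le\tfrac34t,\qquad |W_1|+|W_2|\le(1+1/\log n)\,t.$$

So the depth is $O(\log n)$, and the sizes $t$ of all nodes sum to $O(n\log n)$. This gives the time and probability bounds. Furthermore,

$$|B_j|\le(\tfrac12+\xi)|B|+\phi(t),\qquad \phi(|W_j|)\ge(\tfrac12-\xi)^\sigma\phi(t).$$

By the choice of $\xi$, induction gives $|B|=O(\phi(t))$ at every node.

Eliminate $W\setminus B$ at a leaf, and eliminate $C\setminus B$ at an internal node after its children. The front has order at most $t_0$ or $|C\cup B|$, respectively. In both cases its order is at most $n^{o(1)}\min(t^\sigma,\tau)$. Now (12) follows by summing

$$\min(t^\sigma,\tau)^a\le t\,(1+\tau^{a-1/\sigma}).$$

Finally, a Schur complement $S=P_{22}-P_{21}P_{11}^{-1}P_{12}$ satisfies $x^*Sx=z^*Pz$ for $z=(-P_{11}^{-1}P_{12}x,\,x)$. Its Hermitian part is therefore at least $\alpha I$, and the same holds for its principal submatrices. Together with $\|P_{11}^{-1}\|\le1/\alpha$, this proves the last two assertions. $\square$

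## 4. Complexity Results

We now allow any nonsingular $A$. We normalize $\|b\|=1$, and assume that the entries of $A$ and $b$ can be read to the required precision. No separators or embedding are supplied. A *substitution* means one forward and backward solve with a stored block factorization.

**Theorem 4.1.** (The trade-off theorem). *Let $A$ satisfy (1) and have a $\sigma$-separable graph, and let $r\ge1$. There is a randomized setup, successful with probability at least $1-1/n$, with the following properties.*

*(i) It consists of $n^{1+o(1)}$ graph operations and $n^{o(1)}$ block factorizations, whose fronts satisfy (12) with $\tau=r^\sigma$.*

*(ii) Afterwards, (1) is solved for any $b$ by $\widetilde O(1+\kappa r^{\sigma-1})$ substitutions, vector operations and products with $A$ or $A^*$.*

*(iii) Fixed-point numbers with $\widetilde O(1)$ bits suffice throughout.*

*Proof.* Unless $H$ is known to be positive semidefinite, replace (1) by

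$$\begin{pmatrix}0&A\\-A^*&0\end{pmatrix}\begin{pmatrix}y\\x\end{pmatrix}=\begin{pmatrix}b\\0\end{pmatrix}.$$

This matrix is skew-Hermitian and has the same singular values as $A$. Doubling the bags of tree decompositions and using (S1) and (S3) shows that its graph is $\sigma$-separable, with a larger $c$. Thus we may assume $H\succeq0$.

*Setup.* If $r<n$, put

$$\alpha=r^{\sigma-1},\qquad \beta=\min\{\alpha,1/(4\kappa)\}.$$

Sample the sets $Y_i$ by Theorem 3.2, with $p$ as in (7). Their removal leaves treewidth at most $n^{o(1)}r^\sigma$. Factorize the matrices $P_{Y_i}(\alpha_j)$ by Lemma 3.3, and let $Z=Z_J$.

If $r\ge n$, put $\alpha=\beta=1/(4\kappa)$. Factorize $M(\alpha)$ itself, whose graph has treewidth $O(r^\sigma)$, and let $Z=M(\alpha)^{-1}$.

In both cases, with probability at least $1-1/n$, assertion (i) holds and $\|I-ZM(\alpha)\|\le\frac12$.

*Iteration.* We use (6) three times. First, $O(\log\kappa)$ steps give an operator $Z'$ with

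$$\Delta=I-Z'M(\alpha),\qquad \|\Delta\|\le\frac\beta{2\alpha}.$$

By (3),

$$\|I-Z'M(\beta)\|=\big\|(\alpha-\beta)M(\alpha)^{-1}+\Delta M(\alpha)^{-1}M(\beta)\big\|\le1-\frac\beta{2\alpha}.$$

Second, $\lceil4\alpha/\beta\rceil$ steps with $Z'$ for the matrix $M(\beta)$ give $Z''$ with

$$\Delta''=I-Z''M(\beta),\qquad\|\Delta''\|\le e^{-2}<\tfrac16 .$$

The least singular value of $M(\beta)$ is at least $1/\kappa-\beta\ge3\beta$. Therefore

$$\|I-Z''A\|=\big\|\beta M(\beta)^{-1}+\Delta''M(\beta)^{-1}A\big\|\le\tfrac13+\tfrac16=\tfrac12 .$$

Third, $\lceil\log_2(2/\varepsilon)\rceil$ steps with $Z''$ for the matrix $A$ give relative error at most $\varepsilon/2$. Since $\alpha/\beta\le1+4\kappa r^{\sigma-1}$, this proves (ii).

*Precision.* Suppose that we keep $w$ fractional bits. Products of fixed-point matrices can be computed exactly in integer arithmetic and then rounded. By Lemma 3.3, all exact fronts, multipliers and inverse pivot blocks have norms $(n\kappa)^{O(1)}$.

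A pivot block $F$ is inverted by the iteration $X\leftarrow X(2I-FX)$, started from $X=F^*/\Lambda^2$ with $\|F\|\le\Lambda=(n\kappa)^{O(1)}$. The residual $I-FX$ initially has norm at most $1-(n\kappa)^{-O(1)}$. Each step squares it, up to an error $(n\kappa)^{O(1)}2^{-w}$. Thus $O(\log(n\kappa w))$ steps give accuracy $(n\kappa)^{O(1)}2^{-w}$.

Each level of the elimination tree amplifies small errors by at most $(n\kappa)^{O(1)}$. Hence the stored blocks have errors at most $(n\kappa)^{O(\log n)}2^{-w}$.

One application of $Z$ is a composition of $L=n^{o(1)}$ linear steps, each of norm $(n\kappa)^{O(1)}$. Its error on a vector $v$ is therefore at most

$$(n\kappa)^{O(L+\log n)}\,2^{-w}(1+\|v\|).$$

The three outer loops have iteration matrices of norm less than one, so errors accumulate at most linearly within each loop. Altogether, $w=O((L+\log n)\log(n\kappa)+\log(1/\varepsilon))$ keeps the final rounding error below $\varepsilon/2$. The integer parts obey the same bound on their length. Since $\|x_*\|\ge1$, assertion (iii) follows. $\square$

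We can now choose the shift.

**Theorem 4.2.** (The complexity theorem). *Let $A$ satisfy (1) and have a $\sigma$-separable graph, with $1/2\le\sigma<2/3$. Then (1) can be solved, with probability at least $1-1/n$, in*

$$\widetilde O(n\kappa^\theta),\qquad\theta=\frac{\omega\sigma-1}{1-(3-\omega)\sigma}<1,$$

*bit operations. In particular, $\theta=(\omega-2)/(\omega-1)$ when the graph excludes a fixed minor.*

*Proof.* By (12) with $a=\omega$ and $a=2$, a factorization costs $\widetilde O(nr^{\omega\sigma-1})$ and a substitution costs $\widetilde O(nr^{2\sigma-1})$. By (S2), a product with $A$ costs $\widetilde O(n)$. Theorem 4.1 gives the total

$$\widetilde O\big(nr^{\omega\sigma-1}+n\kappa r^{3\sigma-2}\big). \tag{13}$$

The two terms are equal for $r=\kappa^{1/(1-(3-\omega)\sigma)}$. Finally, $\theta<1$ is equivalent to $\sigma<2/3$. $\square$

With classical arithmetic, $r=\kappa$ and $\theta=3\sigma-1$. For $\kappa<n$, the shift that balances (13) is then $\alpha=\kappa^{\sigma-1}$. If the bounds in (1) are exact, this reads, for the unscaled matrix,

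$$\alpha=\|A\|^{\sigma}\,\|A^{-1}\|^{-(1-\sigma)} .$$

It is a weighted geometric mean of the extreme singular values, and the weight is the separator exponent.

For $\sigma\ge2/3$, the cost of a substitution offsets the reduction in the number of steps. With several right-hand sides, however, substitutions become matrix products.

**Theorem 4.3.** *For every $\sigma\in[1/2,1)$ there is $\gamma>0$ with the following property. If $A$ satisfies (1) and has a $\sigma$-separable graph, then $k$ simultaneously given right-hand sides can be solved, with probability at least $1-1/n$, in*

$$\widetilde O\big(n(1+\kappa k^{-\gamma})\big)$$

*bit operations per right-hand side. For $\sigma=2/3$ one may take $\gamma=1/2$.*

*Proof.* Lotti and Romani [22] proved that for every $\delta>0$ there is $s\ge1$ such that a $t\times t$ matrix and a $t\times t^s$ matrix can be multiplied by a bilinear algorithm in $O(t^{s+1+\delta})$ operations. Take $\delta=1/\sigma-1$, and apply Theorem 4.1 with $r=k^{1/(s\sigma)}$.

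Every front order $f$ satisfies $f^s\le n^{o(1)}k$. Applying the front to $k$ vectors therefore costs

$$\widetilde O\big(\lceil k/f^s\rceil f^{s+1/\sigma}\big)=\widetilde O(kf^{1/\sigma}).$$

The same bound covers the $\widetilde O(1)$ square products needed to eliminate the front. By (12) with $a=1/\sigma$, a factorization and a simultaneous substitution each cost $\widetilde O(kn)$. This proves the claim with $\gamma=(1-\sigma)/(s\sigma)$.

For $\sigma=2/3$ we can take $s=1$, because square matrices can be multiplied in $O(t^{5/2})$ operations [10]. $\square$

For Hermitian positive definite matrices, the relevant comparison is the conjugate gradient bound $\widetilde O(n\sqrt\kappa)$. It can also be improved.

**Corollary 4.4.** *Let $A$ be Hermitian positive definite and satisfy (1). The following bit complexities hold with probability at least $1-1/n$.*

*(i) If the graph of $A$ is $\frac12$-separable, then (1) is solved in $\widetilde O(n\kappa^{(\omega-2)/(2\omega-3)})$ operations.*

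*(ii) Suppose that $A=B^*B$, where $B$ is given, has $O(n)$ rows, and has a $\sigma$-separable bipartite graph with $1/2\le\sigma<2/3$. Then (1) is solved in $\widetilde O(n\kappa^{\theta/2})$ operations.*

*Proof.* (i) Use the setup of Theorem 4.1 with $r=\kappa^{2/(2\omega-3)}$. Its cost is within the asserted bound. If $r\ge n$, the iteration in that proof needs only $\widetilde O(1)$ substitutions.

Otherwise $\alpha=r^{-1/2}$. The matrix $M(\alpha)^{-1}A$ is Hermitian, with spectrum in $[1/\kappa',1]$, where $\kappa'=1+\alpha\kappa$. Apply the optimal second-order Richardson iteration to it. The error matrix is unitarily similar to a direct sum of bounded $2\times2$ blocks with spectral radius

$$\varrho=\frac{\sqrt{\kappa'}-1}{\sqrt{\kappa'}+1}.$$

Its $j$-th power therefore has norm $O(j\varrho^{j-1})$. So $\widetilde O(\sqrt{\kappa'})$ steps suffice, and errors in the steps are amplified only polynomially. It is thus enough to replace $M(\alpha)^{-1}$ by $Z^{[q']}$ with $q'=O(\log(\kappa/\varepsilon))$. Each step costs $\widetilde O(n)$, and $\sqrt{\alpha\kappa}=\kappa^{(\omega-2)/(2\omega-3)}$.

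(ii) Put $\beta=\kappa^{-1/2}$. System (1) is equivalent to

$$\begin{pmatrix}0&B^*\\-B&\beta I\end{pmatrix}\begin{pmatrix}x\\y\end{pmatrix}=\begin{pmatrix}b/\beta\\0\end{pmatrix}.$$

The singular value decomposition of $B$ reduces this matrix to scalars $\beta$ and blocks $\left(\begin{smallmatrix}0&s\\-s&\beta\end{smallmatrix}\right)$ with $\beta\le s\le1$. Its singular values thus lie in $[\beta/2,2]$. After scaling, apply Theorem 4.2 with tolerance $\varepsilon/(1+\sqrt\kappa)$. $\square$

## 5. Conclusions

Randomized incomplete factorizations of shift-splitting matrices reduce the Krylov bound $n\kappa$ by a power of $\kappa$, up to a factor $n^{o(1)}$ and logarithms, for every nonsingular matrix whose graph is $\sigma$-separable with $\sigma<2/3$. The bound counts bit operations, and the shift that balances it is explicit. For every $\sigma<1$, which includes well-shaped three-dimensional meshes, there is a gain by a power of the number of right-hand sides.

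The results are asymptotic. The factors $n^{o(1)}$ are large, and no numerical experiments are reported. We have not improved the Krylov bound for a single right-hand side when $\sigma\ge2/3$. Three-dimensional meshes lie exactly at this threshold, and deciding whether it can be crossed in bit complexity is the main remaining question.
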